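# A short elementary proof of the SPONGE recovery theorem for signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** SPONGE, due to Cucuringu, Davies, Glielmo and Tyagi, clusters a signed graph by solving a generalized eigenproblem. Their main theorem states that, in a signed stochastic block model with two clusters and edge probability $p\gtrsim \log n/n$, the bottom eigenspace of the SPONGE operator is close to the planted one. We prove this theorem from two short lemmas, using only the spectral theorem, the min-max principle and Markov's inequality. The operator is never compared in norm with its population version. We test it on two vectors instead, and control all the random matrices by one counting argument. The proof also improves the error bound from order $(\log n/np)^{1/4}$ to order $(\log n/np)^{1/2}$.

## 1 Introduction

In a signed graph, each edge records either agreement or disagreement between its endpoints. Clustering such a graph means finding groups with mostly positive edges inside and mostly negative edges between them. Cucuringu, Davies, Glielmo and Tyagi [3] proposed the spectral method SPONGE for this task. Their main result [3, Theorem 1] guarantees that it approximately recovers the eigenspace of two planted clusters from a sparse and noisy sample of edges.

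The operator in question has the form $T=P^{-1/2}QP^{-1/2}$, where $P$ and $Q$ are both random. Much of the work in [3] goes into following the noise through this nonlinear expression. That work can be avoided, because

$$(T-\mu I)\,P^{1/2}x=P^{-1/2}(Q-\mu P)\,x \tag{1.1}$$

and $Q-\mu P$ is linear in the positive and negative adjacency matrices. When $x$ is a planted vector and $\mu$ is its population eigenvalue, $(Q-\mu P)x$ has mean zero.

**Contributions.**

- We give a self-contained proof of [3, Theorem 1] for its whole range of parameters, with a better error rate and a smaller failure probability. No matrix concentration or perturbation theorem is assumed.
- The same two lemmas yield the companion result on the bottom eigenvector alone [3, Theorem 2].
- The appendix of [3] gives a formula for the constant that its Theorem 1 leaves unspecified. A factor is lost in the derivation, and we show that the formula fails for some large regularization parameters. Our constant is at least as good as the formula with that factor restored.

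**Paper outline.** Section 2 reviews earlier proofs and the origins of our tools. Section 3 recalls SPONGE, Section 4 states the model and the results, and Section 5 concludes. The full proof of the main theorem is in Appendices A–C. Appendix D proves the companion result, and Appendix E compares constants.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\log$ for the natural logarithm. A symmetric $n\times n$ matrix $M$ has eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_n(M)$ and orthonormal eigenvectors $v_1(M),\dots,v_n(M)$. The last $r$ of these form the columns of $V_r(M)$. We use the min-max principle in this form: if $y^TMy\ge c\|y\|^2$ on a subspace of dimension $m$, then $\lambda_m(M)\ge c$.

## 2 Related literature

**Analyses of SPONGE.** The proof in [3] controls adjacency matrices with the inequality of Bandeira and van Handel [1], and degrees with Chernoff bounds. It then perturbs $P^{-1/2}$ using operator monotonicity of the square root, and expands the difference between $T$ and its population version $\overline T$ into seven terms. Weyl's inequality and the Davis–Kahan theorem [5] finish the argument. We know of no other proof of this theorem.

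Cucuringu, Singh, Sulem and Tyagi [4] treat a normalized variant of SPONGE with any number of clusters, again through a bound on $\|T-\overline T\|$. Other operators on random signed graphs are analyzed by Mercado, Tudisco and Hein [7] and by Robertson [9].

**Origins of the tools.** Bounding an angle by a residual over a gap is classical. It is the elementary one-vector case of the $\sin\Theta$ theorem [5]. For the perturbation of definite pencils see [10], and see [2, Lemma 5] for a residual argument in that setting. Lemma 1 applies this idea to the test vectors suggested by (1.1).

Lemma 2 uses the moment method of Wigner [12] and Füredi and Komlós [6]. We need only a crude count of new and repeated steps, of the kind found in [11, Section 2.3]. The resulting order $\sqrt{np\log n}$ is well known, for instance from Oliveira [8]. What matters here is that this count already suffices, and that it handles degree matrices together with adjacency matrices.

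## 3 The SPONGE eigenproblem

Let $G$ be a signed graph on $\{1,\dots,n\}$. Its positive and negative edges form two unsigned graphs, with adjacency matrices $A^\pm$, diagonal degree matrices $D^\pm$ and Laplacians $L^\pm=D^\pm-A^\pm$. Given $\tau^+,\tau^->0$, SPONGE embeds the vertices using the bottom generalized eigenvectors of the pair $(L^++\tau^-D^-,\ L^-+\tau^+D^+)$. The guarantees of [3] concern the symmetric form of this problem,

$$T=(L^-+\tau^+D^+)^{-1/2}\,(L^++\tau^-D^-)\,(L^-+\tau^+D^+)^{-1/2}. \tag{3.1}$$

This matrix is defined whenever $L^-+\tau^+D^+\succ0$.

## 4 Analysis of SPONGE under the SSBM

### 4.1 Signed stochastic block model

Let $n$ be even, $p\in(0,1]$ and $\eta\in[0,1/2)$. The two clusters are the first and the last $n/2$ vertices. In the signed stochastic block model (SSBM), each pair of distinct vertices is an edge with probability $p$. An edge starts positive if it lies inside a cluster and negative otherwise, and its sign is then reversed with probability $\eta$. All these choices are independent.

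Let $\overline T$ be the matrix (3.1) with $L^\pm$ and $D^\pm$ replaced by their expectations. We exclude the case $n=2$, $\eta=0$, where it is undefined. Set

$$u=\tfrac1{\sqrt n}(1,\dots,1)^T,\qquad w=\tfrac1{\sqrt n}(1,\dots,1,-1,\dots,-1)^T,\qquad \kappa=\frac{n/2-1+\eta}{n/2-\eta}\in(0,1),$$

where the signs of $w$ mark the two clusters.

### 4.2 Theoretical results

**Theorem 1.** *Suppose $\tau^-<\kappa\tau^+$. Then $u$ and $w$ are eigenvectors of $\overline T$, and their eigenvalues lie strictly below the remaining $n-2$.*

*Suppose further that $n\ge6$, that $\epsilon,\varepsilon_\tau\in(0,1)$, that $\tau^-\le\varepsilon_\tau\kappa\tau^+$, and that*

$$p\ge\frac{K_1^2}{\epsilon^2}\,\frac{\log n}{n},\qquad\text{where}\quad K_1=\frac{200\,(1+\tau^-)(1+2/\tau^+)}{\min\{1-\varepsilon_\tau,\ 1-2\eta\}}.$$

*Then, with probability at least $1-4/n$, the matrix $T$ is defined and*

$$\big\|(I-V_2(T)V_2(T)^T)\,V_2(\overline T)\big\|\le\epsilon .$$

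This contains [3, Theorem 1], with $K_1^2/\epsilon^2$ as the constant $c_1'$ there. That theorem has the same hypotheses on $n$, $\eta$ and $\tau^\pm$. It asserts the weaker bound $\epsilon/(1-\epsilon)$, with the smaller probability $1-4/n-2n\exp(-pn/c)$ for a constant $c>0$.

**Proof sketch.** Write $T=P^{-1/2}QP^{-1/2}$. A moment count shows that $P$ and $Q$ are close to their means (Lemma 2). On $\{u,w\}^\perp$ both means are multiples of the identity, so min-max bounds the top $n-2$ eigenvalues of $T$ from below. For $x\in\{u,w\}$, identity (1.1) shows that $P^{1/2}x$ is an approximate eigenvector of $T$ with a smaller eigenvalue. It therefore lies near the bottom eigenspace. Finally, $x$ is an approximate eigenvector of $P$, so $P^{1/2}x$ is nearly parallel to $x$. Lemma 1 carries out the deterministic part of this argument.

**Using only $v_n(T)$.** Under a different condition on $\tau^\pm$, one eigenvector is enough.

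**Theorem 2.** *Suppose $\tau^->\frac{\eta}{1-\eta}\kappa\tau^+$. Then the smallest eigenvalue of $\overline T$ is simple, with eigenvector $w$.*

*Suppose further that $n\ge6$, that $\epsilon,\varepsilon_\tau\in(0,1)$, that $\varepsilon_\tau\tau^-\ge\frac{\eta}{1-\eta}\kappa\tau^+$, and that*

$$p\ge\frac{K_2^2}{\epsilon^2}\,\frac{\log n}{n},\qquad\text{where}\quad K_2=\frac{140\,(1+\max\{\tau^+,\tau^-\})(1+2/\min\{\tau^+,\tau^-\})}{\min\{1-\varepsilon_\tau,\ 1-2\eta\}}.$$

*Then, with probability at least $1-4/n$, the matrix $T$ is defined and $\|(I-v_n(T)v_n(T)^T)\,w\|\le\epsilon$.*

This contains [3, Theorem 2] in the same way.

## 5 Discussion and future directions

Recovery of the planted eigenspace needs much less than a bound on $\|T-\overline T\|$. A lower bound on one quadratic form and a residual bound for each planted vector suffice.

Neither of our lemmas refers to the number of clusters, so it is natural to try them on the more general models of [4]. Bounded expected degree would call for other tools, since Lemma 2 needs $np\gtrsim\log n$.

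## A Matrix perturbation

**Lemma 1.** *Let $a,\lambda>0$, $\gamma\in(0,1]$ and $0\le\delta\le\gamma/5$. Let $P,Q,\overline P,\overline Q$ be symmetric $n\times n$ matrices with $\overline P\succeq aI$, and let $U$ have $r<n$ orthonormal columns. Assume that:*

1. *each column $x$ of $U$ satisfies $\overline Px=\alpha x$ and $\overline Qx=\mu\overline Px$, for scalars $\alpha,\mu$ depending on $x$, with $0\le\mu\le(1-\gamma)\lambda$;*
2. *$z^T\overline Qz\ge\lambda\,z^T\overline Pz$ whenever $U^Tz=0$;*
3. *$\|P-\overline P\|\le\delta a$ and $\|Q-\overline Q\|\le\delta\lambda a$.*

*Then $P\succ0$, and $T=P^{-1/2}QP^{-1/2}$ satisfies*

$$\|(I-V_r(T)V_r(T)^T)\,U\|\le5\sqrt r\,\delta/\gamma .$$

*Proof.* By condition 3, $P\succeq(1-\delta)aI\succeq\frac45aI$. Let $z\ne0$ satisfy $U^Tz=0$. Since $a\|z\|^2\le z^T\overline Pz$, conditions 2 and 3 give

$$\frac{z^TQz}{z^TPz}\ge\frac{1-\delta}{1+\delta}\,\lambda\ge(1-2\delta)\lambda .$$

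The left side is the Rayleigh quotient of $T$ at $P^{1/2}z$. By min-max, $\lambda_{n-r}(T)\ge(1-2\delta)\lambda$.

Let $\Pi=I-V_r(T)V_r(T)^T$, and fix a column $x$ of $U$ with its scalars $\alpha\ge a$ and $\mu$. The top $n-r$ eigenvalues of $T$ exceed $\mu$ by at least $(\gamma-2\delta)\lambda\ge\frac35\gamma\lambda$. Expanding in the eigenbasis of $T$ therefore shows that

$$\tfrac35\gamma\lambda\,\|\Pi y\|\le\|(T-\mu I)y\|\qquad\text{for every }y. \tag{A.1}$$

Take $y=(P/\alpha)^{1/2}x$. Because $(\overline Q-\mu\overline P)x=0$, condition 3 gives $\|(Q-\mu P)x\|\le2\delta\lambda a$. Hence

$$\|(T-\mu I)y\|=\|(\alpha P)^{-1/2}(Q-\mu P)x\|\le\frac{2\delta\lambda a}{a\sqrt{4/5}}=\sqrt5\,\delta\lambda .$$

By (A.1), $\|\Pi y\|\le\frac{5\sqrt5}{3}\,\delta/\gamma\le4\delta/\gamma$.

Next apply the scalar inequality $|\sqrt t-1|\le|t-1|$ in the eigenbasis of $P$:

$$\|y-x\|\le\|(P/\alpha-I)x\|=\|(P-\overline P)x\|/\alpha\le\delta .$$

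Thus $\|\Pi x\|\le4\delta/\gamma+\delta\le5\delta/\gamma$ for each of the $r$ columns. The claim follows, since the spectral norm is at most the Frobenius norm. $\square$

## B A concentration inequality

**Lemma 2.** *Let $n\ge6$ and $np\ge2\log n$. Consider a random simple graph on $n$ vertices whose edges appear independently, each with probability at most $p$. Let $X$ be either its adjacency matrix or its degree matrix. Then*

$$\mathbb P\big(\|X-\mathbb EX\|>7\sqrt{np\log n}\big)\le1/n .$$

*Proof.* Put $M=X-\mathbb EX$ and $\ell=\lceil\log n\rceil$, so that $\ell\le1.6\log n\le np$. For a pair $f$ of vertices, let $\xi_f$ be its edge indicator minus the mean of that indicator. Then $|\mathbb E\xi_f^m|\le\mathbb E\xi_f^2\le p$ for all $m\ge2$.

The entry $(M^{2\ell})_{ii}$ is a sum of products $\xi_{f_1}\cdots\xi_{f_{2\ell}}$. For the adjacency matrix, the sum runs over closed walks from $i$ in the complete graph. For the degree matrix, it runs over sequences of pairs containing $i$. In both cases $f_t$ must contain a vertex determined by $i,f_1,\dots,f_{t-1}$, which leaves at most $n$ choices for $f_t$.

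A product has mean zero unless each of its pairs occurs at least twice. In that case it has $j\le\ell$ distinct pairs, and its mean is at most $p^j$ in absolute value. To list such sequences, first choose the $j$ positions at which a new pair appears. There are at most $n$ options at each of these positions, and at most $\ell$ at every other position. Since $\ell\le np$, we obtain

$$\mathbb E\|M\|^{2\ell}\le\mathbb E\operatorname{Tr}M^{2\ell}\le n\sum_{j\le\ell}\binom{2\ell}{j}(np)^j\,\ell^{\,2\ell-j}\le n\,(4\ell np)^\ell .$$

By Markov's inequality, the probability in question is at most

$$n\Big(\frac{4\ell}{49\log n}\Big)^{\ell}\le n\Big(\frac{6.4}{49}\Big)^\ell\le ne^{-2\ell}\le\frac1n. \qquad\square$$

## C Proof of Theorem 1

A common scalar factor cancels in (3.1), so $T=P^{-1/2}QP^{-1/2}$ with

$$P=\tfrac2{np}(L^-+\tau^+D^+),\qquad Q=\tfrac2{np}(L^++\tau^-D^-).$$

Likewise $\overline T=\overline P^{-1/2}\,\overline Q\,\overline P^{-1/2}$, where $\overline P=\mathbb EP$ and $\overline Q=\mathbb EQ$. Put

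$$\theta=1-2\eta,\qquad a=\tau^+\Big(1-\frac{2(1-\eta)}n\Big),\qquad b=\tau^-\Big(1-\frac{2\eta}n\Big),$$

and note that $b/a=\tau^-/(\kappa\tau^+)$.

### C.1 Step 1: The spectrum of $\overline T$

Off the diagonal, $\frac2{np}\mathbb EA^\pm$ agrees with $uu^T\pm\theta ww^T$, whose rows sum to one. A Laplacian does not depend on diagonal weights, so $\frac2{np}\mathbb EL^\pm=I-uu^T\mp\theta ww^T$. Also $\mathbb ED^+=p(\frac n2-1+\eta)I$ and $\mathbb ED^-=p(\frac n2-\eta)I$. Therefore

$$\overline P=(1+a)I-uu^T+\theta ww^T\succeq aI,\qquad \overline Q=(1+b)I-uu^T-\theta ww^T. \tag{C.1}$$

The eigenvalues of $\overline T$ on $u$, on $w$ and on $\{u,w\}^\perp$ are thus

$$\mu_u=\frac ba,\qquad \mu_w=\frac{1+b-\theta}{1+a+\theta},\qquad \lambda_*=\frac{1+b}{1+a}.$$

They are positive and satisfy

$$\frac{\mu_u}{\lambda_*}=1-\frac{1-b/a}{1+b},\qquad \frac{\mu_w}{\lambda_*}\le1-\frac{\theta}{1+b}. \tag{C.2}$$

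The hypothesis $\tau^-<\kappa\tau^+$ says that $b/a<1$. Both ratios are then below one, which proves the first assertion.

### C.2 Step 2: Concentration of $P$ and $Q$

The assumption on $p$ implies $np\ge2\log n$. Apply Lemma 2 to $A^+,A^-,D^+,D^-$ and take a union bound, which needs no independence between the positive and negative graphs. Put $s=14\sqrt{\log n/(np)}$, and note that $\tau^+\le2a$ and $\tau^-\le2b$ for $n\ge6$. With probability at least $1-4/n$,

$$\|P-\overline P\|\le(2+\tau^+)s\le2(1+a)s,\qquad \|Q-\overline Q\|\le(2+\tau^-)s\le2(1+b)s. \tag{C.3}$$

### C.3 Step 3: Conclusion

On the event (C.3), use Lemma 1 with

$$U=[u\ \ w],\qquad \lambda=\lambda_*,\qquad \gamma=\frac{\min\{1-\varepsilon_\tau,\theta\}}{1+b},\qquad \delta=2s\Big(1+\frac1a\Big).$$

Conditions 1 and 2 follow from (C.1), (C.2) and $b/a\le\varepsilon_\tau$. Condition 3 is exactly (C.3). Since $b\le\tau^-$, $1/a\le2/\tau^+$ and $140\sqrt2<200$, we have

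$$\frac{5\sqrt2\,\delta}{\gamma}\le K_1\sqrt{\frac{\log n}{np}}\le\epsilon<1 .$$

In particular $\delta\le\gamma/5$, so the lemma applies. It shows that $T$ is defined and that $\|(I-V_2(T)V_2(T)^T)U\|\le\epsilon$. By Step 1, the columns of $U$ and of $V_2(\overline T)$ are orthonormal bases of the same plane, and the theorem follows. $\square$

## D Proof of Theorem 2

Formulas (C.1)–(C.3) do not use any relation between $\tau^+$ and $\tau^-$. Put

$$\rho=\frac{\eta}{1-\eta}\,\frac{\kappa\tau^+}{\tau^-}=\frac{(1-\theta)a}{(1+\theta)b}.$$

The first hypothesis says that $\rho<1$, and then

$$\frac{\mu_w}{\mu_u}=1-\frac{(1-\rho)(1+\theta)}{1+a+\theta}\le1-\frac{1-\rho}{1+a}. \tag{D.1}$$

Together with (C.2), this gives $\mu_w<\min\{\mu_u,\lambda_*\}$, which is the first assertion.

For the second assertion we have $\rho\le\varepsilon_\tau$. On the event (C.3), use Lemma 1 with

$$U=w,\qquad\lambda=\min\{\mu_u,\lambda_*\},\qquad\gamma=\frac{\min\{1-\varepsilon_\tau,\theta\}}{1+\max\{a,b\}},\qquad\delta=2s\Big(1+\frac1{\min\{a,b\}}\Big).$$

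Conditions 1 and 2 follow from (C.1), (C.2) and (D.1). Condition 3 follows from (C.3), because $\delta a\ge2(1+a)s$, while $\delta\lambda_*a$ and $\delta\mu_ua=\delta b$ are both at least $2(1+b)s$. Finally,

$$\frac{5\delta}{\gamma}\le K_2\sqrt{\frac{\log n}{np}}\le\epsilon<1,$$

so the lemma applies and gives the stated bound. $\square$

## E Comparison of explicit constants

Nothing above depends on this appendix. In [3, Appendix D], the main theorem is restated under the condition $p\ge C_0\log n/n$, where

$$C_0=\max\Big\{24,\ \frac{36\tilde c^2}{(\tau^+)^2},\ \frac{36\tilde c^2}{(\tau^-)^2},\ \Big(\frac{\bar c}{\epsilon\gamma_0}\Big)^4\Big\},\qquad \gamma_0=\min\Big\{\frac{2(1-\varepsilon_\tau)}{3(1+\tau^+)},\ \frac{(1-2\eta)(3+\tau^++\tau^-)}{3(1+\tau^+)^2}\Big\},$$

$$\bar c=\frac{3^{3/2}\sqrt{2\tilde c}\,(1+\tau^-)+(6\tilde c)^{3/2}}{(\tau^+)^{3/2}}+\frac{3\tilde c}{\tau^+}+\frac{18\tilde c^2+9\tilde c(1+\tau^-)}{(\tau^+)^2}.$$

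Here $\tilde c=2\sqrt2(1+\varepsilon_0)+1+\sqrt3$ for a free parameter $\varepsilon_0\in(0,1/2]$, so $\tilde c^2>30$.

Step 5 of that proof omits the factors $1+\tau^\pm$ that multiply the degree fluctuations in its Step 3. Restoring them replaces $\tilde c$ by $\tilde c+\sqrt3\,\tau^\pm$, and both values are at least $\tilde c+\sqrt3\,\tau^-$. The omission does not affect [3, Theorem 1] itself, whose constant may depend on $\tau^\pm$ in any way.

### E.1 Our condition on $p$ is no stronger than the repaired one

Let $g=\min\{1-\varepsilon_\tau,1-2\eta\}$. Since $\tau^-<\tau^+$, we have $\gamma_0\le2g/(3\tau^+)$. Also $\bar c\ge(3\tilde c/\tau^+)(1+2/\tau^+)$. Hence

$$\sqrt{C_0}\ \ge\ \Big(\frac{9\tilde c}{2}\cdot\frac{1+2/\tau^+}{g\epsilon}\Big)^2\ \ge\ 20\,\tilde c^2\,\frac{1+2/\tau^+}{g\epsilon}.$$

It follows that $C_0\ge K_1^2/\epsilon^2$ whenever $\tilde c^2\ge10(1+\tau^-)$. With the factors restored, this holds for all admissible $\tau^\pm$. With $\tilde c$ as printed, it holds whenever $\tau^-\le2$.

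### E.2 The printed formula needs repair

Take $\eta=0$, $p=\varepsilon_\tau=\varepsilon_0=1/2$, $\epsilon=1/4$, $\tau^+=t^2$ and $\tau^-=t$, with $t\ge3$. Then $\bar c=O(t^{-2})$ and $\gamma_0\ge1/(3+3t^2)$, so $C_0$ is bounded uniformly in $t$. All the hypotheses therefore hold for every large even $n$ and every $t\ge3$. The printed statement would give error at most $\epsilon/(1-\epsilon)=1/3$ with probability $1-o(1)$ as $n\to\infty$, uniformly in $t$.

With probability $1-o(1)$, the diagonal matrix $R=(D^+)^{-1}D^-$ is defined. Fix $i\ne j$, and condition on all pairs except the cross-cluster pairs that contain $i$ but not $j$. This fixes $D^+$ and $D^-_{jj}$, while $D^-_{ii}$ is a shifted binomial with at least $n/2-1$ fair trials. So $R_{ii}=R_{jj}$ has probability $O(n^{-1/2})$. By Markov's inequality for the number of tied pairs, with probability $1-o(1)$ no value occurs more than $n/4$ times on the diagonal of $R$.

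Fix a graph with these properties. The set $S=\{i:R_{ii}\le\lambda_{n-1}(R)\}$ then has at most $n/2$ elements. As $t\to\infty$ we have $tT\to R$, so the columns of every limit point of $V_2(T)$ vanish outside $S$. Consequently

$$\liminf_{t\to\infty}\|(I-V_2(T)V_2(T)^T)\,u\|\ge\sqrt{1-|S|/n}\ge1/\sqrt2 .$$

For each $n$ there are finitely many graphs, so a single large $t$ makes the error exceed $1/3$ on all graphs with these properties. They have total probability $1-o(1)$, which contradicts the printed statement. The formula for $C_0$ therefore cannot hold for all $\tau^\pm$ without repair.
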